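\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}
\usepackage[colorlinks,allcolors=black]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Stability thresholds for the Kalman filter with expected gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

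\begin{abstract}
For an uncertain linear system one may average the Riccati solutions of all candidate models and use the result in the gain of a single Kalman--Bucy filter. We ask how much uncertainty this design tolerates before it can become unstable. The systems are stabilizable and detectable and have $n$ states. The uncertainty lies in the noise covariances and in a term $BKC$ of the system matrix, and it is measured by the relative error $\delta$ in an associated joint noise covariance. For one output and $n\geq3$ the filter is stable for every system if $\delta<\sin(\pi/n)$, and it diverges for some system if $\delta>\sin(\pi/n)$. For several outputs we enclose the threshold between explicit bounds, both asymptotic to $\pi/(2n)$. The exact value comes from an optimal bound for the phase of a stable, minimum phase rational function in terms of its degree and the variation of its modulus.
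\end{abstract}

\maketitle

\section{Introduction}

We consider the estimation of the state of
\begin{equation}\label{eq:sys}
\begin{aligned}
 \dot x(t)&=A_\sigma x(t)+Bv(t), &\quad x(0)&=x_0+\eta,\\
 y(t)&=Cx(t)+\mu(t), & t&>0,
\end{aligned}
\end{equation}
from its output, where $x(t)\in\R^n$, $v(t)\in\R^m$, and $y(t)\in\R^r$. The system matrix and the covariances $\Gamma_\sigma$, $R_\sigma$, $Q_\sigma$ of the disturbances $\eta$, $v$, $\mu$ depend on an unknown parameter $\sigma$ from a finite set.

For known $\sigma$ the problem is solved by the Kalman--Bucy filter \cite{KalB61}, which also arises from deterministic energy minimization \cite{Mor68}. Worst case designs for unknown parameters are treated in \cite{PetSav99}. Kunisch and Schr\"oder \cite{KuSc25} study three designs based on averaging: the Kalman filter of the mean system, the mean of the individual Kalman filters, and their precision weighted mean. Risk averse variants follow in \cite{KuSc25b}. Each of these estimators either is a Kalman filter or is computed pointwise in time from Kalman filters.

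A fourth design is proposed, without analysis, in \cite[Rem.~3.7]{KuSc25}. One averages the solutions of the individual Riccati equations and inserts the average into the filter equation of the mean system. We call the result the Kalman filter with expected gain. It takes every candidate model into account, and yet only $n$ equations are integrated online. A counterpart for control on a finite horizon is analyzed in \cite{GutKrKu24}. This design closes a feedback loop which need not be optimal for any model. Is it stable, and if not always, how much uncertainty does it tolerate?

The classical gain and phase margins of optimal loops \cite{Kal64,SafAt77} do not settle this question. They concern perturbations acting in the output channel, whereas averaging changes the range of the gain matrix. Perturbation theory for Riccati flows, as in \cite{BisDePa17}, yields time uniform estimates with constants that depend on the system. We look for a condition that is valid for all systems of a given size.

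We assume that $A_\sigma=A+BK_\sigma C$ with $(A,B)$ stabilizable and $(A,C)$ detectable, and we measure the uncertainty by a relative error $\delta\in[0,1)$, see Definition~\ref{def:unc}. For one output and $n\geq3$ we prove that the critical value of $\delta$ is exactly
\[
 \sin\frac{\pi}{n},
\]
while for $n\leq2$ the filter is always stable. Above the critical value a single uncertain scalar can make it diverge. For $r\geq2$ outputs the critical value is asymptotic to $\pi/(2n)$, uniformly in $r$. For odd $n$ we locate it at $\sin\frac{\pi}{2n+2}$ up to an error $O(n^{-3})$, but we do not determine it exactly. Thus a second output asymptotically halves the tolerated uncertainty, and further outputs make no difference to leading order.

The proofs rest on estimating the phase of a rational function by means of its modulus. That this is possible with bounds depending on the degree was shown by Anderson and Green \cite{AndGr88}. An exact threshold requires the optimal bound, which is Proposition~\ref{prop:scalar} and which we have not found in the literature.

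Section~\ref{sec:KF} recalls the stationary Kalman filter. Section~\ref{sec:unc} describes the uncertainty and the estimator and states the main theorem. In Section~\ref{sec:stab} we prove stability below the stated bounds and, for stationary filters with known dynamics, an error estimate whose constant depends neither on the system nor on the time horizon. The unstable examples are constructed in Section~\ref{sec:ex}.

As for notation, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\xi\|_M^2=\xi^*M\xi$, and Hermitian matrices are ordered as quadratic forms. A matrix or polynomial is Hurwitz if all its eigenvalues or zeros have negative real parts. We write $\DD$ for the \emph{closed} unit disc and $\HH=\{s\in\C:\re s\geq0\}\cup\{\infty\}$. With $\delta\in[0,1)$ we always associate
\begin{equation}\label{eq:ab}
 \alpha=\arcsin\delta,\qquad \beta=\frac{1+\delta}{1-\delta}.
\end{equation}
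Then $\beta^{1/2}=\tan(\frac\pi4+\frac\alpha2)$ and $\beta^{1/2}-\beta^{-1/2}=2\tan\alpha$.

\section{The stationary Kalman filter}\label{sec:KF}

This section collects known facts about a single model. Here and in all that follows $A\in\R^{n,n}$, $B\in\R^{n,m}$, and $C\in\R^{r,n}$ are such that $(A,B)$ is stabilizable and $(A,C)$ is detectable.

\subsection{The state space formulation}

Let $K\in\R^{m,r}$ and let $\Gamma$, $R$, $Q$ be positive definite. Both standing assumptions carry over to $A_K=A+BKC$. The Kalman filter for this system matrix is
\begin{equation}\label{eq:KF}
\begin{aligned}
 \dot{\widehat x}(t)&=A_K\widehat x(t)+\Pi(t)C^\top Q^{-1}\bigl(y(t)-C\widehat x(t)\bigr),\\
 \dot\Pi(t)&=A_K\Pi(t)+\Pi(t)A_K^\top-\Pi(t)C^\top Q^{-1}C\Pi(t)+BRB^\top,
\end{aligned}
\end{equation}
with $\widehat x(0)=x_0$ and $\Pi(0)=\Gamma$. As $t\to\infty$, the matrix $\Pi(t)$ converges to the unique stabilizing solution of the algebraic Riccati equation \cite[Ch.~4]{KwaSiv72}. We denote this limit by $\Pi$, without an argument, and set
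\begin{equation}\label{eq:L}
 L=\Pi C^\top Q^{-1}-BK,\qquad F=A-LC=A_K-\Pi C^\top Q^{-1}C.
\end{equation}
The matrix $F$ is Hurwitz.

The state equation can be written as $\dot x=Ax+BKy+B(v-K\mu)$. The relevant disturbance is therefore the pair $(v-K\mu,\mu)$, whose joint covariance is
\begin{equation}\label{eq:W}
 W=\begin{bmatrix}R+KQK^\top&-KQ\\-QK^\top&Q\end{bmatrix}.
\end{equation}
By taking a Schur complement one sees that \eqref{eq:W} is a bijection between the triples $(K,R,Q)$ and the positive definite matrices of size $m+r$.

\subsection{The frequency domain formulation}

For any $L\in\R^{n,r}$ the return difference is $T_L(s)=I+C(sI-A)^{-1}L$. It satisfies
\begin{equation}\label{eq:T}
\begin{aligned}
 \det T_L(s)&=\frac{\det(sI-A+LC)}{\det(sI-A)},\\
 T_L(s)^{-1}T_{L'}(s)&=I+C(sI-A+LC)^{-1}(L'-L).
\end{aligned}
\end{equation}
We need the following form of Kalman's identity \cite{Kal64}.

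\begin{lemma}\label{lem:ret}
Let $L$ and $W$ be given by \eqref{eq:L} and \eqref{eq:W}, and let $G(s)=C(sI-A)^{-1}B$. On the imaginary axis, away from the eigenvalues of $A$, we have
\[
 T_LQT_L^*=\begin{bmatrix}G&I\end{bmatrix}W\begin{bmatrix}G&I\end{bmatrix}^*.
\]
\end{lemma}

\begin{proof}
Since $LQ=\Pi C^\top-BKQ$, the algebraic Riccati equation reads
\[
 LQL^\top=A\Pi+\Pi A^\top+B(R+KQK^\top)B^\top.
\]
For $\Phi=(\ii\omega I-A)^{-1}$ we have $\Phi(A\Pi+\Pi A^\top)\Phi^*=-\Phi\Pi-\Pi\Phi^*$. Upon expanding $T_LQT_L^*$ all terms containing $\Pi$ cancel, and there remains $Q-GKQ-QK^\top G^*+G(R+KQK^\top)G^*$.
\end{proof}

\section{The expected gain for uncertain systems}\label{sec:unc}

\subsection{Modeling the uncertainty}

As in \cite[Sec.~3.1]{KuSc25}, the parameter $\sigma$ is uniformly distributed on a product of four finite sets, and each of $K_\sigma$, $\Gamma_\sigma$, $R_\sigma$, $Q_\sigma$ depends on its own factor. These four matrices are thus independent. Values may be repeated, so that arbitrary rational probabilities occur. We set $A_\sigma=A+BK_\sigma C$ and call these data, together with $A$, $B$, $C$, a \emph{family}. The parameters are numbered by $k=1,\dots,N$, and the objects of Section~\ref{sec:KF} for the $k$-th model are denoted by $\widehat x_k$, $\Pi_k$, $L_k$, $F_k$, $W_k$, and $T_k=T_{L_k}$.

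\begin{definition}\label{def:unc}
A family has relative uncertainty at most $\delta\in[0,1)$ if there are a real positive definite matrix $W_0$ and numbers $c_k>0$ such that
\begin{equation}\label{eq:unc}
 (1-\delta)\,c_kW_0\leq W_k\leq(1+\delta)\,c_kW_0,\qquad k=1,\dots,N.
\end{equation}
\end{definition}

For known dynamics, that is $K_\sigma=0$, this holds whenever $R_\sigma$ and $Q_\sigma$ lie between $1-\delta$ and $1+\delta$ times their nominal values. The factors $c_k$ are admitted because a common scaling of $R$ and $Q$ does not change the stationary Kalman gain. Every family satisfies \eqref{eq:unc} for some $\delta<1$.

\begin{remark}
The structure $A+BK_\sigma C$ covers, for instance, a forced oscillator with measured position and uncertain spring constant, though not one with uncertain damping. Some restriction on $A_\sigma$ is unavoidable. With $C=[1\ \ 0]$ the matrices $\left[\begin{smallmatrix}0&\pm\varepsilon\\0&1\end{smallmatrix}\right]$ are observable for every $\varepsilon>0$, while their mean is not even detectable.
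\end{remark}

\subsection{The Kalman filter with expected gain}

The estimator of \cite[Rem.~3.7]{KuSc25} is the solution of
\begin{equation}\label{eq:est}
 \dot{\widetilde x}(t)=\E[A_\sigma]\,\widetilde x(t)
 +\E[\Pi_\sigma(t)]\,C^\top\E[Q_\sigma]^{-1}\bigl(y(t)-C\widetilde x(t)\bigr)
\end{equation}
with $\widetilde x(0)=x_0$. Independence gives $\E[K_\sigma Q_\sigma]=\E[K_\sigma]\E[Q_\sigma]$. Hence the coefficient matrix of \eqref{eq:est} converges, as $t\to\infty$, to
\begin{equation}\label{eq:Ftilde}
 \widetilde F=A-\widetilde LC,\qquad \widetilde L=\E[L_\sigma Q_\sigma]\,\E[Q_\sigma]^{-1},
\end{equation}
and $\widetilde T=T_{\widetilde L}$ satisfies
\begin{equation}\label{eq:Ttilde}
 \widetilde T(s)\,\E[Q_\sigma]=\E[T_\sigma(s)Q_\sigma].
\end{equation}
The long time behavior is governed by $\widetilde F$, by the roughness of exponential dichotomies \cite[Lect.~4]{Cop78}. If $\widetilde F$ is Hurwitz, then \eqref{eq:est} is exponentially stable. If $\widetilde F$ has an eigenvalue with positive real part, then $\widetilde x$ grows exponentially for $y=0$ and suitable $x_0$, although all $\widehat x_k$ tend to zero.

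\begin{definition}
The threshold $\delta^*(n,r)$ is the supremum of all $\delta\in[0,1)$ such that $\widetilde F$ is Hurwitz for every family with $n$ states, $r$ outputs, and relative uncertainty at most $\delta$. The numbers $m$ and $N$ are arbitrary.
\end{definition}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item For one output we have $\delta^*(1,1)=\delta^*(2,1)=1$ and
\[
 \delta^*(n,1)=\sin\frac\pi n\qquad\text{for } n\geq3.
\]
\item For $r\geq2$ and $n\geq1$ we have
\[
 \sin\Bigl(\arctan\Bigl(2\sin\frac{\pi}{4n+4}\Bigr)\Bigr)\leq\delta^*(n,r)\leq
 \begin{cases}\sin\frac{\pi}{2n+2},&n\text{ odd},\\[2pt] \sin\frac{\pi}{2n},&n\text{ even}.\end{cases}
\]
\end{enumerate}
For every $\delta<1$ above the value in \textup{(i)} or the upper bound in \textup{(ii)} there is a family of relative uncertainty at most $\delta$ for which $\widetilde F$ has an eigenvalue with positive real part. In this family only one quantity is uncertain, and it takes two values. In \textup{(i)} it is a scalar $R_\sigma$ for odd $n$ and a scalar $K_\sigma$ for even $n$. In \textup{(ii)} it is $Q_\sigma$.
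\end{theorem}

For example, with nine states the threshold is $0.342\ldots$ for one output, and it lies between $0.155$ and $0.157$ for any larger number of outputs. The lower bounds are proved in Proposition~\ref{prop:stab}, and the examples are given in Propositions~\ref{prop:ex1} and~\ref{prop:ex2}.

\section{Stability analysis}\label{sec:stab}

By Lemma~\ref{lem:ret}, condition \eqref{eq:unc} compares the moduli of the return differences. To exclude cancellation in the mean \eqref{eq:Ttilde} we have to compare their phases.

\subsection{Technical preparations}

\begin{definition}
A unit of order $n$ is an $r\times r$ matrix function $U(s)=D+J(sI-F)^{-1}H$ with real coefficient matrices such that $D$ is invertible and the $n\times n$ matrices $F$ and $F-HD^{-1}J$ are Hurwitz. A matrix disc is a set $\{M+\zeta E:\zeta\in\DD\}$ with $M,E\in\C^{r,r}$ and $\operatorname{rank}E\leq1$.
\end{definition}

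The next lemma implies that any two values of a unit on $\HH$ are joined by a chain of $n$ matrix discs which obey the same bounds as the unit itself.

\begin{lemma}\label{lem:chain}
Let $U$ be a unit of order $n$, let $0<a<b$, and suppose that the singular values of $U(\ii\omega)$ lie in $(a,b)$ for all $\omega\in\R\cup\{\infty\}$. Then there is a continuous map $\mathcal U\colon\DD^n\to\C^{r,r}$ such that
\begin{enumerate}
\item $\mathcal U(\zeta,\dots,\zeta)=U\bigl(\frac{1+\zeta}{1-\zeta}\bigr)$ for $\zeta\in\DD$,
\item the singular values of $\mathcal U(z)$ lie in $(a,b)$ for all $z\in\DD^n$,
\item if one coordinate of $z$ runs through $\DD$ and the others are fixed, then $\mathcal U(z)$ runs through a matrix disc.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the strict Kalman--Yakubovich--Popov lemma \cite[Thm.~1]{Ran96}, which needs no controllability. It states the following for real $F$, $H$ with $F$ free of imaginary eigenvalues. If a Hermitian form $\mathcal Q(x,u)$ with real coefficients satisfies $\mathcal Q((\ii\omega I-F)^{-1}Hu,u)<0$ for all $u\neq0$ and $\omega\in\R\cup\{\infty\}$, then there is a real symmetric $X$ for which $2\re x^*X(Fx+Hu)+\mathcal Q(x,u)$ is negative definite. Applying this twice we obtain $X$ and $Y$ with
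\begin{equation}\label{eq:KYP}
\begin{aligned}
 2\re x^*X(Fx+Hu)+\|Jx+Du\|^2-b^2\|u\|^2&<0,\\
 2\re x^*Y(Fx+Hu)+a^2\|u\|^2-\|Jx+Du\|^2&<0
\end{aligned}
\end{equation}
for all $(x,u)\in\C^{n+r}\setminus\{0\}$. The choices $u=0$ in the first line and $u=-D^{-1}Jx$ in the second give strict Lyapunov inequalities for $F$ and $F-HD^{-1}J$. Thus $X$ and $Y$ are positive definite. After a change of the state coordinates we may assume that both are diagonal.

For $z\in\DD^n$ consider the linear system
\begin{equation}\label{eq:lin}
 (1+z_j)\,x_j=(1-z_j)\,(Fx+Hu)_j,\qquad j=1,\dots,n.
\end{equation}
Each solution satisfies $\re\bigl(\overline{x_j}\,(Fx+Hu)_j\bigr)\geq0$ for all $j$. Indeed, $x_j=0$ if $z_j=1$, and otherwise this expression equals $|x_j|^2\re\frac{1+z_j}{1-z_j}$. As $X$ and $Y$ are diagonal, \eqref{eq:KYP} yields
\begin{equation}\label{eq:sv}
 a^2\|u\|^2<\|Jx+Du\|^2<b^2\|u\|^2
\end{equation}
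for every nonzero solution $(x,u)$. In particular $u=0$ implies $x=0$. So \eqref{eq:lin} has a unique solution $x$ for every $u$, and we define $\mathcal U(z)u=Jx+Du$. Continuity and (i) are immediate, and (ii) is \eqref{eq:sv}.

The variable $z_j$ enters only the $j$-th equation, and it does so affinely. By Cramer's rule the entries of $\mathcal U$, as functions of $z_j$, are affine functions divided by a common affine denominator without zeros in $\DD$. We may take this denominator to be $1-\overline wz_j$ with $|w|<1$. Then $\mathcal U=M+\zeta E$, where $\zeta=(z_j-w)/(1-\overline wz_j)$ runs through $\DD$. Finally, solutions for the same $u$ and different $z_j$ differ by an element of the kernel of the other $n-1$ equations. This kernel is one-dimensional, so $E$ has rank at most one.
\end{proof}

\begin{remark}
Diagonalizing two storage functions simultaneously and then treating one state at a time is the device behind the error bound for balanced truncation \cite{Enn84}, see \cite{BecDoGl96} for systems with several frequency variables. For $r=1$ a map $\mathcal U$ can also be obtained by polarizing numerator and denominator and using the Grace--Walsh--Szeg\H{o} theorem \cite[Ch.~3]{RahSc02}.
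\end{remark}

For a scalar unit with $U(\infty)>0$ we denote by $\arg U$ the continuous argument on $\HH$ that vanishes at infinity.

\begin{proposition}\label{prop:scalar}
Let $U$ be a scalar unit of order $n$ with $U(\infty)>0$, and let $0\leq\alpha<\pi/2$. If
\[
 \frac{\sup_{\omega\in\R}|U(\ii\omega)|}{\inf_{\omega\in\R}|U(\ii\omega)|}\leq\frac{1+\sin\alpha}{1-\sin\alpha},
\]
then $|\arg U(s)|\leq n\alpha$ for all $s\in\HH$. For no $n$ and $\alpha$ can this bound be lowered.
\end{proposition}

\begin{proof}
Let $\alpha<\alpha'<\pi/2$. We can apply Lemma~\ref{lem:chain} with $\frac{b-a}{b+a}=\sin\alpha'$. Since $\DD^n$ is simply connected, $\arg U$ extends to a continuous argument of $\mathcal U$. A disc $\{M+\zeta E\}$ in the annulus with radii $a$ and $b$ satisfies $a\leq|M|-|E|$ and $|M|+|E|\leq b$. Hence $|E|\leq|M|\sin\alpha'$, and the argument varies by at most $2\alpha'$ on the disc. We pass from the diagonal point that corresponds to $\overline s$ to the one that corresponds to $s$ by changing one coordinate at a time. As $U$ is real, this gives
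\[
 2\,|\arg U(s)|=|\arg U(s)-\arg U(\overline s)|\leq2n\alpha'.
\]
Now let $\alpha'\downarrow\alpha$. Optimality is shown in Lemma~\ref{lem:extremal}.
\end{proof}

For matrices the argument is replaced by the operator angle, cf.~\cite[Ch.~3]{GusRa97},
\[
 \angle V=\max_{\xi\in\C^r\setminus\{0\}}\arccos\frac{\re\xi^*V\xi}{\|\xi\|\,\|V\xi\|},\qquad V\text{ invertible}.
\]
It is invariant under inversion and unitary similarity, and the triangle inequality on the sphere gives $\angle(VV')\leq\angle V+\angle V'$. For a unitary matrix it is the largest modulus of the principal arguments of the eigenvalues. For $\tan\alpha<2$ we set
\begin{equation}\label{eq:theta}
 \vartheta=\arcsin\bigl(\tfrac12\tan\alpha\bigr),
\end{equation}
and we write $\mathcal A_\delta=\{V\in\C^{r,r}:(1-\delta)I\leq V^*V\leq(1+\delta)I\}$.

\begin{lemma}\label{lem:polar}
Let $r\geq2$ and $\tan\alpha<2$. Let $V$ and $V'$ belong to a matrix disc contained in $\mathcal A_\delta$, with polar decompositions $V=OS$ and $V'=O'S'$, where $O$, $O'$ are unitary. Then $\angle S\leq\vartheta$ and $\angle(O^*O')\leq2\vartheta$.
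\end{lemma}

\begin{proof}
The eigenvalues of $S$ lie between the numbers $\sqrt{1\pm\delta}=\cos\frac\alpha2\pm\sin\frac\alpha2$. Hence $\|S/\cos\frac\alpha2-I\|\leq\tan\frac\alpha2\leq\sin\vartheta$, which proves the first claim.

Let the disc be $\{M+\zeta E\}$. After multiplying it from the left by a unitary matrix we may assume that $M$ is positive definite. It then suffices to show $\angle O\leq\vartheta$. For $|\zeta|=1$ the numbers $g_\pm=\|(M\pm\zeta E)M^{-1}\xi\|^2$ satisfy $|g_+-g_-|\leq\delta(g_++g_-)$. With $Z=EM^{-1}$ this means
\begin{equation}\label{eq:Z}
 2\,|\xi^*Z\xi|\leq\delta\bigl(\|\xi\|^2+\|Z\xi\|^2\bigr),\qquad\xi\in\C^r.
\end{equation}
Up to a unimodular factor and a unitary similarity we have $Z=\left[\begin{smallmatrix}t&u\\0&0\end{smallmatrix}\right]\oplus0$ with $t,u\geq0$. Here $t<1$, because $I+\zeta Z$ is invertible for all $\zeta\in\DD$. By \eqref{eq:Z} the matrix
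\[
 \begin{bmatrix}\delta(1+t^2)-2t&(\delta t-1)u\\(\delta t-1)u&\delta(1+u^2)\end{bmatrix}
\]
is positive semidefinite. Its first entry gives $t\leq2t/(1+t^2)\leq\delta$, and its determinant equals $(\delta-t)^2-\|Z\|^2\cos^2\alpha$. Thus $t+\|Z\|\cos\alpha\leq\sin\alpha$, and in particular $t+\|Z\|\leq\tan\alpha$. The numerical range of $Z$ is the elliptical disc with foci $0$ and $t$ and major axis $\|Z\|$. Its numerical radius is therefore $\frac12(t+\|Z\|)\leq\sin\vartheta$. The same reasoning applies to the disc $\{M+\zeta E^*\}$, which also lies in $\mathcal A_\delta$. We conclude that
\[
 |\xi^*ME\xi|\leq\sin\vartheta\,\|M\xi\|^2,\qquad|\xi^*EM\xi|\leq\sin\vartheta\,\|M\xi\|^2 .
\]
From $E=\int_0^\infty e^{-\tau M}(ME+EM)e^{-\tau M}\dd\tau$ it follows that
\[
 |\xi^*E\xi|\leq2\sin\vartheta\int_0^\infty\|Me^{-\tau M}\xi\|^2\dd\tau=\sin\vartheta\;\xi^*M\xi .
\]
Hence $|\arg\xi^*V\xi|\leq\vartheta$ for all $\xi\neq0$. If $O\xi=e^{\ii\varphi}\xi$ with $|\varphi|\leq\pi$, then $\xi^*V\xi=e^{\ii\varphi}\xi^*S\xi$, and so $|\varphi|\leq\vartheta$.
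\end{proof}

\begin{proposition}\label{prop:matrix}
Let $r\geq2$ and $\tan\alpha<2$, and let $U$ be a unit of order $n$ with $U(\ii\omega)\in\mathcal A_\delta$ for all $\omega\in\R$. Then $\angle\bigl(U(s)U(\infty)^*\bigr)\leq(2n+2)\vartheta$ for all $s\in\HH$.
\end{proposition}

\begin{proof}
The bound is continuous in $\delta$. By enlarging $\delta$ slightly we may therefore assume that Lemma~\ref{lem:chain} applies with $a^2=1-\delta$ and $b^2=1+\delta$. It provides matrices $V_0=U(\infty),V_1,\dots,V_n=U(s)$ such that consecutive ones lie in a common matrix disc in $\mathcal A_\delta$. Let $V_j=O_jS_j$ be their polar decompositions. Then $V_nV_0^*$ is unitarily similar to
\[
 O_0^*O_nS_nS_0=(O_0^*O_1)\cdots(O_{n-1}^*O_n)\,S_nS_0,
\]
and Lemma~\ref{lem:polar} bounds the angle of each factor.
\end{proof}

\subsection{Worst case stability}

Consider a family satisfying \eqref{eq:unc}. By \eqref{eq:W} the matrix $W_0$ belongs to a model $(K_0,R_0,Q_0)$, whose filter defines $L_0$, $F_0$, and $T_0$. In view of \eqref{eq:T} the functions
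\[
 U_k=Q_0^{-1/2}\,T_0^{-1}T_k\,Q_k^{1/2},\qquad k=1,\dots,N,
\]
are units of order $n$. Lemma~\ref{lem:ret} and \eqref{eq:unc} give
\begin{equation}\label{eq:Uk}
 c_k^{-1/2}U_k(s)\in\mathcal A_\delta
\end{equation}
for all but finitely many imaginary $s$. By continuity and the maximum principle for $U_k$ and $U_k^{-1}$ this extends to all $s\in\HH$. According to \eqref{eq:Ttilde},
\begin{equation}\label{eq:calT}
 \mathcal T(s)\coloneqq\E\bigl[U_\sigma(s)U_\sigma(\infty)^*\bigr]
 =Q_0^{-1/2}\,T_0(s)^{-1}\widetilde T(s)\,\E[Q_\sigma]\,Q_0^{-1/2}.
\end{equation}
We define
\begin{equation}\label{eq:Theta}
 \Theta=\begin{cases}n\alpha/2,&r=1,\\(2n+2)\vartheta,&r\geq2.\end{cases}
\end{equation}
For $r=1$ the condition $\Theta<\pi/2$ means $\alpha<\pi/n$, which always holds if $n\leq2$. For $r\geq2$ it means $\tan\alpha<2\sin\frac{\pi}{4n+4}$. The following result thus proves the lower bounds in Theorem~\ref{thm:main}.

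\begin{proposition}\label{prop:stab}
If a family satisfies \eqref{eq:unc} and $\Theta<\pi/2$, then $\widetilde F$ is Hurwitz and
\begin{equation}\label{eq:margin}
 \|\mathcal T(s)^{-1}\|\leq\frac{1}{(1-\delta)\,\E[c_\sigma]\cos\Theta},\qquad s\in\HH.
\end{equation}
\end{proposition}

\begin{proof}
Fix $s\in\HH$ and put $V_k=U_k(s)U_k(\infty)^*$. By \eqref{eq:Uk} we have $\|V_k\xi\|\geq(1-\delta)c_k\|\xi\|$. We claim that there is $\varphi\in\R$ such that $\angle(e^{-\ii\varphi}V_k)\leq\Theta$ for all $k$.

For $r\geq2$ this is Proposition~\ref{prop:matrix}, with $\varphi=0$. For $r=1$ the quotient $U_k/U_j$ is a positive multiple of $T_j^{-1}T_k$, so by \eqref{eq:T} it is again a unit of order $n$. Its modulus varies by at most the factor $\beta$. Proposition~\ref{prop:scalar} gives $|\arg U_k(s)-\arg U_j(s)|\leq n\alpha$ for all $j$ and $k$. These arguments therefore lie in an interval of length $2\Theta$, and we take its midpoint as $\varphi$.

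Averaging over $k$ yields
\[
 \re\bigl(e^{-\ii\varphi}\xi^*\mathcal T(s)\xi\bigr)\geq(1-\delta)\,\E[c_\sigma]\cos\Theta\,\|\xi\|^2,
\]
and \eqref{eq:margin} follows. By \eqref{eq:T} and \eqref{eq:calT}, $\det\mathcal T(s)$ is a constant multiple of $\det(sI-\widetilde F)/\det(sI-F_0)$. Hence $\widetilde F$ has no eigenvalue in $\HH$.
\end{proof}

\subsection{Error estimation}

As in \cite[Sec.~4]{KuSc25} we compare the estimator with the Kalman filter of the true parameter in the Mahalanobis distance. We do so for known dynamics and for the \emph{stationary} filters, in which every $\Pi_k(t)$ in \eqref{eq:KF} and \eqref{eq:est} is replaced by its limit. Controllability of $(A,B)$ makes these limits invertible.

\begin{proposition}\label{prop:err}
Let $K_\sigma=0$, let $(A,B)$ be controllable, and assume \eqref{eq:unc} with $\Theta<\pi/2$. Then for all $j=1,\dots,N$, $t>0$, and $y\in L^2(0,t;\R^r)$ the stationary filters satisfy
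\[
 \|\widetilde x(t)-\widehat x_j(t)\|_{\Pi_j^{-1}}
 \leq\frac{2\beta\tan\alpha}{\cos\Theta}
 \Bigl(\int_0^t\|y(\tau)-C\widehat x_j(\tau)\|_{Q_j^{-1}}^2\dd\tau\Bigr)^{1/2}.
\]
\end{proposition}

\begin{proof}
Fix $\xi\in\R^n$. We first prove an inequality of Kantorovich type,
\begin{equation}\label{eq:gram}
 \int_0^\infty\|(L_k-L_j)^\top e^{F_j^\top\tau}\xi\|_{Q_k}^2\dd\tau\leq4\,\frac{c_k}{c_j}\tan^2\alpha\;\|\xi\|_{\Pi_j}^2 .
\end{equation}
Put $f_l(\tau)=\begin{bmatrix}B&-L_l\end{bmatrix}^\top e^{F_l^\top\tau}\xi$ and $\langle f,g\rangle_k=\int_0^\infty f^\top W_kg\dd\tau$. For any indices $i$, $l$ the $k$-th Riccati equation can be written as
\[
 F_i\Pi_k+\Pi_kF_l^\top+BR_kB^\top+L_iQ_kL_l^\top=(L_i-L_k)Q_k(L_l-L_k)^\top .
\]
Integration gives
\[
 \langle f_i,f_l\rangle_k=\|\xi\|_{\Pi_k}^2+\int_0^\infty\xi^\top e^{F_i\tau}(L_i-L_k)Q_k(L_l-L_k)^\top e^{F_l^\top\tau}\xi\dd\tau .
\]
For $d=f_j-f_k$ we infer that $\langle d,f_k\rangle_k=\langle d,f_j\rangle_j=0$ and that $\langle d,d\rangle_k$ is the left-hand side of \eqref{eq:gram}. Let $\gamma=c_k/c_j$ and $S=W_k^{1/2}W_j^{-1/2}$. Then
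\[
 \langle d,d\rangle_k=\int_0^\infty d^\top(W_k-\gamma W_j)f_j\dd\tau
 \leq\|S-\gamma S^{-\top}\|\,\langle d,d\rangle_k^{1/2}\,\|\xi\|_{\Pi_j}.
\]
The squared singular values of $S$ lie in $[\gamma/\beta,\gamma\beta]$, so that $\|S-\gamma S^{-\top}\|\leq2\sqrt\gamma\tan\alpha$. This proves \eqref{eq:gram}.

Now let $e=\widetilde x-\widehat x_j$, $\nu=Q_j^{-1/2}(y-C\widehat x_j)$, and $u_k=Q_k^{1/2}\E[Q_\sigma]^{-1}(y-C\widetilde x)$. By \eqref{eq:Ftilde},
\begin{equation}\label{eq:e}
 \dot e=F_je+(\widetilde L-L_j)(y-C\widetilde x)=F_je+\frac1N\sum_{k=1}^N(L_k-L_j)Q_k^{1/2}u_k .
\end{equation}
Since $e(0)=0$, the map from $y-C\widehat x_j$ to $y-C\widetilde x$ is the stable causal system with transfer function $\widetilde T^{-1}T_j$. By \eqref{eq:calT} the map from $\nu$ to $u_k$ has the transfer function $U_k(\infty)^*\mathcal T^{-1}U_j$. Thus \eqref{eq:Uk} and \eqref{eq:margin} imply
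\[
 \|u_k\|_{L^2(0,t)}\leq\frac{\beta\sqrt{c_kc_j}}{\E[c_\sigma]\cos\Theta}\,\|\nu\|_{L^2(0,t)}.
\]
We solve \eqref{eq:e} by variation of constants and use the Cauchy--Schwarz inequality together with \eqref{eq:gram} to obtain
\[
 |\xi^\top e(t)|\leq\frac1N\sum_{k=1}^N\frac{c_k}{\E[c_\sigma]}\,\frac{2\beta\tan\alpha}{\cos\Theta}\,\|\xi\|_{\Pi_j}\|\nu\|_{L^2(0,t)}.
\]
The choice $\xi=\Pi_j^{-1}e(t)$ completes the proof.
\end{proof}

\section{Unstable examples}\label{sec:ex}

\subsection{General setup}

The proof of Proposition~\ref{prop:scalar} indicates that the image of an almost extremal function should resemble a chain of $n$ discs, each touching both boundary circles of an annulus. For $\alpha=\pi/n$ this chain closes up around the origin and becomes a Steiner chain. We construct such functions by placing the discs on different frequency scales.

\begin{lemma}\label{lem:extremal}
Let $n\geq1$ and $0<\alpha_0<\alpha<\pi/2$. There are real monic Hurwitz polynomials $p_1$, $p_2$ of degree $n$ such that $U=p_2/p_1$ satisfies $\arg U(\ii)<-n\alpha_0$ and, for all $\omega\in\R$,
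\[
 \beta^{-1/2}<|U(\ii\omega)|<\beta^{1/2}\quad\text{if $n$ is even},\qquad
 1\leq|U(\ii\omega)|<\beta\quad\text{if $n$ is odd}.
\]
\end{lemma}

\begin{proof}
Choose $\alpha_0<\alpha_1<\alpha_2<\alpha$, and let $\beta_1<\beta_2$ correspond to $\alpha_1$, $\alpha_2$ as in \eqref{eq:ab}. Put
\[
 \ell(s)=\frac{s+e^{-\ii\alpha_1}}{s+e^{\ii\alpha_1}},\qquad
 \psi(t)=\log|\ell(\ii t)|=\frac12\log\frac{1+t^2-2t\sin\alpha_1}{1+t^2+2t\sin\alpha_1}.
\]
Then $|\psi|\leq\frac12\log\beta_1$, $\psi(t)=O(\min\{|t|,|t|^{-1}\})$, and $\psi'(t)=O(t^{-2})$. With $q=\lfloor n/2\rfloor$ and a small $\varepsilon>0$ define
\[
 g(s)=\prod_{j=1}^{q}\frac{\ell(\varepsilon^{-j}(s-\ii))}{\ell(\varepsilon^{-j}(s+\ii))}.
\]
This is a quotient of real monic Hurwitz polynomials of degree $2q$, and $\arg g(\ii)=-2q\alpha_1+O(\varepsilon)$. By symmetry it suffices to consider $\omega\geq0$, for which
\[
 \log|g(\ii\omega)|=\sum_{j=1}^q\Bigl(\psi\bigl(\varepsilon^{-j}(\omega-1)\bigr)-\psi\bigl(\varepsilon^{-j}(\omega+1)\bigr)\Bigr).
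\]
At most one of these $2q$ arguments of $\psi$ has modulus in $(\varepsilon^{1/2},\varepsilon^{-1/2})$, and none has if $|\omega-1|\geq\varepsilon^{1/2}$. For $\omega\geq2$ each summand is $O(\varepsilon\omega^{-2})$ by the mean value theorem. Hence, uniformly in $\omega$,
\begin{alignat}{2}
 \bigl|\log|g(\ii\omega)|\bigr|&\leq\tfrac12\log\beta_1+O(\varepsilon^{1/2})&\qquad&\text{for all }\omega\geq0,\label{eq:g1}\\
 \log|g(\ii\omega)|&=O\bigl(\varepsilon^{1/2}(1+\omega^2)^{-1}\bigr)&&\text{if }|\omega-1|\geq\varepsilon^{1/2}.\label{eq:g2}
\end{alignat}
For even $n$ we take $U=g$ with $\varepsilon$ small.

For odd $n$ we take $U=hg$, where $h(s)=(s+\beta_2^{1/2})/(s+\beta_2^{-1/2})$. We have $h(\ii)=\beta_2^{1/2}e^{-\ii\alpha_2}$, which gives the claim on $\arg U(\ii)$. Moreover, for some $c>0$,
\[
 c\,(1+\omega^2)^{-1}\leq\log|h(\ii\omega)|\leq\log\beta_2 .
\]
Together with \eqref{eq:g2} this yields $1\leq|U(\ii\omega)|<\beta$ for $|\omega-1|\geq\varepsilon^{1/2}$ and small $\varepsilon$. For the remaining $\omega$, estimate \eqref{eq:g1} places $|U(\ii\omega)|$ within $O(\varepsilon^{1/2})$ of the interval $[(\beta_2/\beta_1)^{1/2},(\beta_1\beta_2)^{1/2}]\subset(1,\beta)$.
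\end{proof}

\subsection{One sensor and one uncertain scalar}

We now realize $p_1$ and $p_2$ as the characteristic polynomials of two Kalman filters.

\begin{proposition}\label{prop:ex1}
Let $n\geq3$ and $\sin(\pi/n)<\delta<1$. There is a family with $m=r=1$, $Q_\sigma=1$, and relative uncertainty at most $\delta$ for which $\widetilde F$ has an eigenvalue with positive real part. It can be chosen such that
\begin{enumerate}
\item $A$ is Hurwitz, $K_\sigma=0$, and $R_\sigma\in\{\beta^{-1},\beta\}$ if $n$ is odd,
\item $R_\sigma=1$ and $K_\sigma\in\{-\tan\alpha,\tan\alpha\}$ if $n$ is even.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition \eqref{eq:unc} holds in (i) with $W_0=I$ and $c_k=(1+R_k)/2$, and in (ii) with $W_0=\diag(\cos^{-2}\alpha,1)$ and $c_k=1$.

Given real polynomials $a$, monic of degree $n$, and $b$, of lower degree, the observer canonical form provides an observable system with $\det(sI-A)=a$ and $G=b/a$. Since $\det(sI-A_K)=a-Kb$, it is stabilizable as soon as $a-Kb$ is Hurwitz for some $K$. By \eqref{eq:T} and Lemma~\ref{lem:ret}, the characteristic polynomial of $F$ for the model $(K,R,1)$ is then the unique monic Hurwitz polynomial $p$ with
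\begin{equation}\label{eq:spec}
 |p|^2=|a-Kb|^2+R\,|b|^2 .
\end{equation}
Here and below moduli are taken on the imaginary axis. Recall that every even nonnegative polynomial in $\omega$ equals $|f(\ii\omega)|^2$ for a real polynomial $f$, which can be chosen Hurwitz if the given polynomial is positive.

Let $p_1$, $p_2$ be as in Lemma~\ref{lem:extremal} with $\alpha_0=\pi/n$. For odd $n$ there are a monic Hurwitz polynomial $a$ of degree $n$ and a polynomial $b$ of lower degree with
\[
 |a|^2=\frac{\beta^2|p_1|^2-|p_2|^2}{\beta^2-1},\qquad|b|^2=\frac{|p_2|^2-|p_1|^2}{\beta-\beta^{-1}} .
\]
They satisfy $|p_1|^2=|a|^2+\beta^{-1}|b|^2$ and $|p_2|^2=|a|^2+\beta|b|^2$. For even $n$ we choose monic Hurwitz polynomials $q_1$, $q_2$ of degree $n$ with
\[
 |q_1|^2=\frac{\beta|p_1|^2-|p_2|^2}{\beta-1},\qquad|q_2|^2=\frac{\beta|p_2|^2-|p_1|^2}{\beta-1},
\]
and put $a=\frac12(q_1+q_2)$ and $b=\frac12(q_1-q_2)\cos\alpha$. Then $a+b/\cos\alpha=q_1$ is Hurwitz, and
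\[
 |a\pm b\tan\alpha|^2+|b|^2=\frac{1\pm\delta}{2}\,|q_1|^2+\frac{1\mp\delta}{2}\,|q_2|^2
\]
equals $|p_1|^2$ for the upper sign and $|p_2|^2$ for the lower sign. In both cases \eqref{eq:spec} shows that the two filters have the characteristic polynomials $p_1$ and $p_2$.

If the first model has probability $\lambda$, then \eqref{eq:T} and \eqref{eq:Ttilde} give
\[
 \det(sI-\widetilde F)=\lambda p_1(s)+(1-\lambda)p_2(s).
\]
The argument of $p_2/p_1$ vanishes on the positive real axis and is less than $-\pi$ near $\ii$. It therefore equals $-\pi$ at some $s_0$ with $\re s_0>0$, and $s_0$ is an eigenvalue of $\widetilde F$ for a suitable $\lambda\in(0,1)$. An eigenvalue with positive real part persists for nearby rational $\lambda$.
\end{proof}

\begin{remark}
Far above the threshold, instability occurs for familiar systems. For the triple integrator $G(s)=s^{-3}$ with $K=0$, $Q=1$, and $R=\rho^6$, equation \eqref{eq:spec} gives $p=s^3+2\rho s^2+2\rho^2s+\rho^3$. If $\rho$ takes the values $1,1,1,1,18$, then $5\det(sI-\widetilde F)=5s^3+44s^2+656s+5836$. This polynomial is not Hurwitz, because $44\cdot656<5\cdot5836$.
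\end{remark}

\subsection{Two sensors of uncertain quality}

In the last example the only unknown is which of two sensors is the more accurate one. For odd $n$ and $\varepsilon,\tau\in(0,1)$ let $K_\sigma=0$, $R_\sigma=I$, and
\begin{equation}\label{eq:two}
\begin{gathered}
 A=\diag(\varepsilon,\varepsilon^2,\dots,\varepsilon^n),\qquad B=\tau I,\qquad
 C=\begin{bmatrix}1&1&1&\cdots&1\\1&-1&1&\cdots&1\end{bmatrix},\\
 Q_\sigma\in\{Q_+,Q_-\},\qquad Q_\pm=\diag(1\pm\delta,1\mp\delta),
\end{gathered}
\end{equation}
where the signs in the second row of $C$ alternate and both values of $Q_\sigma$ have probability $\frac12$. The system is controllable and observable, and \eqref{eq:unc} holds with $W_0=I$ and $c_k=1$.

\begin{proposition}\label{prop:ex2}
Let $n$ be odd and $(n-1)\alpha<\pi/2<(n+1)\alpha$. If first $\varepsilon$ and then $\tau$ is chosen sufficiently small, the matrix $\widetilde F$ of the family \eqref{eq:two} has a positive eigenvalue.
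\end{proposition}

\begin{proof}
We begin with the limit $\tau=0$. Let $Q=Q_\pm$, denote the columns of $C$ by $C_j$, and put $g_{jl}=C_j^\top Q^{-1}C_l$. The matrix $P$ with entries $g_{jl}/(\varepsilon^j+\varepsilon^l)$ solves $AP+PA=C^\top Q^{-1}C$, and it is positive definite by observability. Thus $\Pi=P^{-1}$ solves the algebraic Riccati equation, and $F=-\Pi A\Pi^{-1}$ is Hurwitz. By the implicit function theorem the stabilizing solution is continuous in $\tau$ at $\tau=0$. It therefore suffices to prove $\det(-\widetilde F)<0$ for $\tau=0$. Since $\det(-A)<0$, this amounts to $\det\widetilde T(0)>0$.

The return difference of the filter for $Q$ at zero is $T(0)=I-C(PA)^{-1}C^\top Q^{-1}$. As $\varepsilon\to0$, the matrix $PA$ tends to the lower triangular matrix $\Lambda$ with $\Lambda_{jl}=g_{jl}$ for $l<j$ and $\Lambda_{jj}=\frac12g_{jj}$. We use the accumulation formula for Householder reflections \cite{Jof06},
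\[
 I-C\Lambda^{-1}C^\top Q^{-1}=H_n\cdots H_1,\qquad H_j=I-\frac{2}{g_{jj}}C_jC_j^\top Q^{-1}.
\]
To verify it, write $H_j\cdots H_1\xi=\xi-\sum_{l\leq j}t_lC_l$ and note that the resulting recursion for the $t_j$ is the system $\Lambda t=C^\top Q^{-1}\xi$.

The vector $Q_\pm^{-1/2}C_j$ has the polar angle $(-1)^{j+1}\varphi_\pm/2$, where $\varphi_\pm=\frac\pi2\pm\alpha$. Hence
\[
 Q_\pm^{-1/2}H_jQ_\pm^{1/2}=-S\bigl((-1)^{j+1}\varphi_\pm\bigr),\qquad
 S(\varphi)=\begin{bmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{bmatrix}.
\]
From $S(\varphi_1)S(\varphi_2)S(\varphi_3)=S(\varphi_1-\varphi_2+\varphi_3)$ we deduce that $T(0)Q_\pm$ converges to $-Q_\pm^{1/2}S(n\varphi_\pm)Q_\pm^{1/2}$. Since $\E[Q_\sigma]=I$, averaging over the two signs in \eqref{eq:Ttilde} yields
\[
 \lim_{\varepsilon\to0}\widetilde T(0)=(-1)^{(n-1)/2}
 \begin{bmatrix}\sin\alpha\sin n\alpha&-\cos\alpha\cos n\alpha\\-\cos\alpha\cos n\alpha&\sin\alpha\sin n\alpha\end{bmatrix}.
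\]
The determinant of this matrix is $-\cos((n+1)\alpha)\cos((n-1)\alpha)>0$.
\end{proof}

The proposition applies to all $\delta$ slightly above $\sin\frac{\pi}{2n+2}$, and the same family satisfies \eqref{eq:unc} for every larger $\delta$. For even $n$ we append a decoupled stable state to the example with $n-1$ states. For $r>2$ we append zero rows to $C$ and an identity block to $Q_\sigma$. This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
For known dynamics and controllable $(A,B)$ the instability disappears if precisions are averaged in place of covariances. Let $\overline P=\E[\Pi_\sigma^{-1}]$, which is the limit of the Hessian of the expected energy of \cite{KuSc25}, and let $M=C^\top\E[Q_\sigma^{-1}]C$. Averaging the Riccati equations for $\Pi_k^{-1}$ gives $A^\top\overline P+\overline PA\leq M$. Hence $F'=A-\overline P^{-1}M$ satisfies $F'^\top\overline P+\overline PF'\leq-M$, and by detectability it is Hurwitz for every $\delta$. This is the usual convexity of the matrix inequality for observer design, cf.~\cite{Boy94}.
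\end{remark}

\section{Conclusion}

For uncertainty in the noise covariances and in a term $BK_\sigma C$, the Kalman filter with expected gain tolerates a relative error that can be specified from the numbers of states and outputs alone. For one output and $n\geq3$ the threshold is $\sin(\pi/n)$, and for several outputs it is asymptotically half as large.

Two exact values remain undetermined. For several outputs and odd $n$ our bounds differ by $O(n^{-3})$, and we expect the upper one to be the threshold. For one output and known dynamics the threshold is still $\sin(\pi/n)$ if $n\geq3$ is odd. For even $n\geq4$ our extremal example uses uncertain dynamics, so that with known dynamics we only obtain a value between $\sin(\pi/n)$ and $\sin(\pi/(n-1))$.

\end{document}
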